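# Optimal tracking of Markovian switching targets from a finite window of noisy gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quadratic load allocation in a DC microgrid whose target switches with probability of order $\varepsilon$ among finitely many separated levels. Gradients are observed in Gaussian noise. Each update may be any nonlinear, time-varying or randomized function of the last $w$ noisy gradients, but may use no other measurement or stored state. We determine the least mean-square error of such algorithms as $\varepsilon\to0$, for every $w$ and up to powers of $\log(1/\varepsilon)$. If the levels are known exactly, the error is $\varepsilon^{\gamma}$, where the explicit exponent $\gamma$ rises from $1/2$ to $1$ as $w/\log(1/\varepsilon)$ grows. If they are known only to lie in a fixed bounded open set, however small, the minimax error is $\varepsilon^{\gamma}+\varepsilon^{2/3}w^{-1/3}$. Thus a tuned constant step size has the best exponent for all sublogarithmic windows, and with uncertain levels no subpolynomial window passes the exponent $2/3$. The matching algorithms are centralized and store their state in small displacements of the iterate.

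**Keywords** Markovian switching target, noisy observation, minimax lower bound, finite window, fundamental tradeoff, DC microgrid

## 1 Introduction

Load allocation in a DC microgrid is a quadratic optimization problem whose solution moves with the loads. Xie et al. [1] modeled the loads by a Markov chain that switches with probability of order $\varepsilon$, and tracked the solution by a noisy gradient iteration with a constant step size. They identified a tradeoff: small steps suppress the noise but follow the target slowly.

That iteration stores only the iterate and sees only the current noisy gradient. One could clip or threshold the gradient, schedule or randomize the step size, form mini-batches, or run a change detector on recent gradients. This paper determines how much all such modifications can gain.

Constant step sizes for moving and Markovian targets are studied in [2–4]. Lower bounds under worst-case drift are given in [5, 6]. They do not describe rare jumps between separated levels, for which the Bayes filter has error of order $\varepsilon\log(1/\varepsilon)$ [7]. Recent work shows that sliding windows of length $O(\log(1/\varepsilon))$ attain this order [8, 9]. Those window rules know the levels and observe the current level in noise. A gradient method observes only the difference between the target and its own iterate, and its steps accumulate without a time limit. The iterate is therefore an unbounded memory that can be read only through noise, so finite-state bounds [10] do not apply either. The closest model that we know is memoryless control in Gaussian noise [11, 12], which concerns the preservation of a single message. We are not aware of an earlier determination of the tracking error for the class studied here.

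For Gaussian noise and jumps bounded away from zero, the contributions are as follows:

(1) Proving a detection barrier $\varepsilon^{\gamma}$ for all algorithms with a window of $w$ gradients, even those that know the levels;

(2) Proving an estimation barrier $\varepsilon^{2/3}w^{-1/3}$ for the same class when the levels range over an open set;

(3) Constructing centralized algorithms which show that these barriers determine the optimal error for every $w$, up to logarithmic factors;

(4) Deducing that the iteration of [1] has the optimal exponent $1/2$ when $w=o(\log(1/\varepsilon))$, and that the $O(\varepsilon)$ error stated in [1] cannot be attained by any such window.

Section 2 formulates the problem and Section 3 gives the algorithms. Section 4 treats the constant step size. Section 5 states the main results, Section 6 gives an example, and Section 7 concludes. The theorems are proved in the appendixes.

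## 2 Problem formulation

Throughout, $\|\cdot\|$ is the Euclidean norm and $L=\log(1/\varepsilon)$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the model data $M,\Sigma,Q,\Theta$ defined below. All statements hold for sufficiently small $\varepsilon$, uniformly in $w$.

### 2.1 Performance index

As in [1], the line flows $x\in\mathbb R^m$ should minimize
$$\tfrac12\left[x^{\mathrm T}Sx+(Ax+\ell_k)^{\mathrm T}R(Ax+\ell_k)\right].$$
Here $\ell_k$ is the load vector, $S$ and $R$ are positive definite, and $A$ has full column rank. Put $M=S+A^{\mathrm T}RA$ and $B=A^{\mathrm T}R$. The optimum is $x_k^*=-M^{-1}B\ell_k$, the error is $e_k=x_k-x_k^*$, and the observed gradient is $Mx_k+B\ell_k+d_k$. The initial point $x_0$ is deterministic.

**Assumption 1.** (1) $\ell_k=\ell(\alpha_k)$, where $\alpha_k$ is a Markov chain on $s\ge2$ states with transition matrix $I+\varepsilon Q$. The generator $Q=[q^{ij}]$ is irreducible, with stationary law $\nu$.

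(2) The $d_k$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, and are independent of the chain.

We measure everything in units of the noise:
$$y_k=\Sigma^{-1/2}Me_k,\qquad \theta_i=-\Sigma^{-1/2}B\ell(i),\qquad \xi_k=\Sigma^{-1/2}d_k .$$
The normalized gradient is then $g_k=y_k+\xi_k$, and $c\|e_k\|\le\|y_k\|\le K\|e_k\|$. A jump from $i$ to $j$ adds $\theta_i-\theta_j$ to $y_k$.

**Assumption 2.** The configuration $\theta=(\theta_1,\dots,\theta_s)$ belongs to a known, nonempty, bounded set $\Theta\subset\mathbb R^{ms}$ that does not depend on $\varepsilon$, and
$$\Delta=\inf\{\|\theta_i-\theta_j\|:\ \theta\in\Theta,\ i\ne j,\ q^{ij}>0\}>0 .$$

We call the levels *known* if $\Theta$ is a single point, and *uncertain* if $\Theta$ has an interior point. Since $B$ has full row rank, any open set of load values gives uncertain levels.

### 2.2 Admissible algorithms

A *$w$-window algorithm* is a recursion
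$$x_{k+1}=x_k+M^{-1}\Sigma^{1/2}\phi_k(g_{k-w+1},\dots,g_k), \tag{1}$$
with $g_k=0$ for $k<0$. Thus the *step* $\phi_k$ is added to $y_k$. The measurable maps $\phi_k$ may depend on $k$, on $\varepsilon$, on the model data, and on a random seed independent of the chain and the noise. They need not be continuous or bounded. Define
$$\mathcal E_w(\varepsilon)=\inf_{\phi}\ \sup_{\theta\in\Theta}\ \limsup_{t\to\infty}\frac1t\sum_{k<t}\mathbb E\|e_k\|^2 .$$

**Remark 1.** Like the iteration of [1], a window algorithm sees $x_k$ and $\ell_k$ only through the noisy gradient. If it could read $x_k$ exactly, it could hide its entire history in the digits of $x_k$. Methods with an additional real-valued state, such as untruncated momentum, are outside the class.

The results are expressed through
$$a=\min\Big\{1,\frac{w\Delta^2}{2L}\Big\},\qquad \gamma=\frac{1+\sqrt{a(2-a)}}2 . \tag{2}$$
Equivalently, $\gamma\in[1/2,1]$ solves $\sqrt\gamma-\sqrt{1-\gamma}=\sqrt a$.

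## 3 Optimization algorithms

Time is divided into *epochs*, epochs into *frames*, and frames into *blocks*. The iterate moves only at the end of a block, and $G$ denotes the mean of $g_k$ over that block. Fix a unit vector $\omega\in\mathbb R^m$.

Raising the gain after a detected change is a classical device [2, 13]. The difficulty here is that the algorithm forgets the detection after $w$ steps. It therefore records its state by displacing the iterate along $\omega$. This is signaling through the plant in the sense of Witsenhausen [14].

**Algorithm 1** (for $w\le\lceil2L/\Delta^2\rceil$). Let
$$\beta=\min\{\gamma,2/3\},\qquad \mu=\varepsilon^\beta,\qquad F=\lceil L^4\varepsilon^{\beta-1}\rceil .$$
Blocks have $w$ steps, frames have $F$ blocks, and epochs have $\lceil1/(\varepsilon wF)\rceil$ frames.

(i) A frame is *averaging* if it is the first of its epoch, or if a check in the preceding frame confirmed. The step after the $l$th block of an averaging frame is $-G/l$. In other frames the step is $-\mu G$.

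(ii) Outside averaging frames, a block with $\|G\|\ge\lambda:=\sqrt{2\beta L/w}$ starts a *check*, unless one is running. The check averages the next $\lceil L^3\rceil$ block means, with each coordinate rounded to the nearest point of $L^{-1}\mathbb Z\cap[-L^2,L^2]$. It *confirms* if the result has norm greater than $\Delta/2$. A check still running at the end of a frame is dropped.

(iii) Besides the time index, rules (i) and (ii) need a register with at most $L^K$ values. Number these values $\sigma=0,1,\dots$, where $0$ means a non-averaging frame with no running check and no confirmation. The register is stored as the displacement $L^2\sigma\omega$, as follows. After each block, take for $\sigma$ the register value nearest to $\omega^{\mathrm T}G/L^2$. In the first block of an epoch take $\sigma=0$ instead. Apply (i) and (ii) to $G-L^2\sigma\omega$, obtaining a step $u$ and a new value $\sigma'$. Then make the step $u+L^2(\sigma'-\sigma)\omega$.

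**Algorithm 2** (for $L^6\le w\le1/\varepsilon$). Let
$$b=\lceil L^3\rceil,\quad w'=b\lfloor w/(2b)\rfloor,\quad J=\lceil(\varepsilon w)^{-1/3}\rceil,\quad \mu=J^{-2},\quad \eta=L^2/\sqrt{w'} .$$
Blocks have $b$ steps and are grouped into *long blocks* of $w'$ steps. Frames have $J$ long blocks, and epochs have $J^2$ frames. A block is *loud* if $\|G\|>\Delta/3$ or if it is the first of its epoch.

(i) Suppose that a loud block has occurred in the current or the previous long block. The step is then $-G/\max\{l,1\}$, where the latest loud block was $l\ge0$ blocks ago. If this step ends a long block that contains no loud block, add $2\eta\omega$ to it.

(ii) Otherwise move only at the end of a long block. Let $G'$ be the mean gradient over the long block, and let $\sigma\in\{0,1,2\}$ be nearest to $\omega^{\mathrm T}G'/\eta$. The step is $-\mu G'$ if $\sigma=0$, and $0$ if $\sigma=2$. If $\sigma=1$, it is $-(G'-\eta\omega)/l$, where $l$ is the position of the long block in its frame. If $\sigma\ge1$ and the frame ends, add $-\eta\omega$.

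**Algorithm 3** (for known levels and $w\le\lceil2L/\Delta^2\rceil$). Modify Algorithm 1 as follows, keeping its register mechanism.

(i) Take $\beta=\gamma$ and use no averaging frames. The step after the $l$th block of the *epoch* is $-G/l$, except that it is $-G$ if $\|G\|>L^{3/2}$.

(ii) Run no checks in the first $\lceil L^5\rceil$ frames of an epoch.

(iii) A frame that follows a confirmation in the same epoch is a *repair frame*. It runs a single check from its beginning, which cannot confirm. When this check ends, subtract from the step the vector $\theta_i-\theta_j$ nearest to its result.

All three algorithms have the form (1).

## 4 Fundamental tradeoff

The iteration of [1] is
$$x_{k+1}=x_k-\mu(Mx_k+B\ell_k+d_k). \tag{3}$$
It is a $1$-window algorithm. The following estimate is of a standard type [2], and we record it as a benchmark.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon\le\mu\le\min\{1,1/(2\|M\|)\}$. Then (3) satisfies
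$$c(\mu+\varepsilon/\mu)\le\lim_{k\to\infty}\mathbb E\|e_k\|^2\le K(\mu+\varepsilon/\mu).$$

*Proof.* In steady state,
$$e_k=\sum_{j\ge1}\mu M(I-\mu M)^{j-1}(x^*_{k-j}-x^*_k)-\mu\sum_{j\ge1}(I-\mu M)^{j-1}d_{k-j}.$$
The second sum is centered, independent of the first, and has mean square of order $\mu$. In an eigenbasis of $M$, each coordinate of the first sum is a convex combination. Since $\mathbb E\|x^*_{k-j}-x^*_k\|^2\le K\varepsilon j$, Jensen's inequality bounds its mean square by $K\varepsilon/\mu$.

For the lower bound, fix a large constant $C$. With probability at least $c\varepsilon/\mu$, the last $\lceil C/\mu\rceil$ steps contain exactly one jump, and it lies in the last $\lceil1/\mu\rceil$ steps. This jump contributes a vector whose norm is bounded below independently of $C$. The earlier history contributes at most $Ke^{-C\lambda_{\min}(M)}$. Hence the first sum has norm at least $c$ on this event. ∎

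The choice $\mu=\sqrt\varepsilon$ therefore gives an error of order $\sqrt\varepsilon$.

**Remark 2.** Theorem 2 of [1] states the bound $O(\mu+\varepsilon+\varepsilon^2/\mu)$. At $\mu=\varepsilon$ this is $O(\varepsilon)$, whereas Proposition 1 gives an error of order one. The discrepancy arises at (B9) of [1]. The series there telescopes to a bilinear form in $e$ and $\ell_k-\sum_i\nu_i\ell(i)$, and the latter vector is not $O(\varepsilon)$.

## 5 Convergence analysis

Assumptions 1 and 2 are in force throughout this section, and $\gamma$ is given by (2).

### 5.1 Mean-square lower bounds

**Theorem 1** (detection barrier). For every $w\ge1$, even when the levels are known,
$$\mathcal E_w(\varepsilon)\ge cL^{-8}\varepsilon^{\gamma}.$$

**Theorem 2** (estimation barrier). If the levels are uncertain, then for every $w\ge1$,
$$\mathcal E_w(\varepsilon)\ge cL^{-8}\varepsilon^{2/3}w^{-1/3}.$$

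**Remark 3.** The proofs in Appendixes A–C make the following picture precise. If the error is $\mathcal E$, then for about $1/\mathcal E$ steps the gradients cannot be distinguished from pure noise. The algorithm must therefore stay almost still when it is fed pure noise for that long. This limits the lasting effect of any one window on the iterate.

For Theorem 1, lasting moves occur at rate at most $\mathcal E$ on pure noise, but are needed at rate $\varepsilon/\mathcal E$ after a jump. The power of a test on $w$ samples limits the ratio of these rates.

For Theorem 2, the algorithm can remember a jump only while its error exceeds $w^{-1/2}$. It can afford this for about $n=w\mathcal E/\varepsilon$ steps, which leaves a squared estimation error $1/n$. That error then persists for $1/\mathcal E$ steps. Hence $\varepsilon/(n\mathcal E)\lesssim\mathcal E$, which gives $\mathcal E^3\gtrsim\varepsilon^2/w$.

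### 5.2 Matching upper bounds

**Theorem 3.** For every $w\ge1$,
$$\mathcal E_w(\varepsilon)\le L^K\big(\varepsilon^\gamma+\varepsilon^{2/3}w^{-1/3}\big).$$
If the levels are known, then $\mathcal E_w(\varepsilon)\le L^K\varepsilon^\gamma$.

The proof is in Appendix D. The exponent $\gamma$ equals $2/3$ at $a=1-2\sqrt2/3$. Accordingly, put
$$w_2=2L/\Delta^2,\qquad w_1=(1-2\sqrt2/3)\,w_2 .$$

**Corollary 1.** Up to a factor between $L^{-K}$ and $L^K$, the error $\mathcal E_w(\varepsilon)$ is as follows.

| Window | Known levels | Uncertain levels |
|---|---|---|
| $1\le w\le w_1$ | $\varepsilon^\gamma$ | $\varepsilon^\gamma$ |
| $w_1\le w\le w_2$ | $\varepsilon^\gamma$ | $\varepsilon^{2/3}$ |
| $w_2\le w\le1/\varepsilon$ | $\varepsilon$ | $\varepsilon^{2/3}w^{-1/3}$ |
| $w\ge1/\varepsilon$ | $\varepsilon$ | $\varepsilon$ |

If $w=o(L)$, then $\mathcal E_w(\varepsilon)=\varepsilon^{1/2+o(1)}$. In this range the distributed iteration (3) with $\mu=\sqrt\varepsilon$ has the optimal exponent, even against centralized algorithms that know the levels. Nonlinearity still gains more than any power of $L$: for $w=1$ the optimal error is $\sqrt\varepsilon\,e^{-\Delta\sqrt L/2}$, up to logarithmic factors.

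To reach the error $\varepsilon^{1-o(1)}$, a logarithmic window suffices when the levels are known. Any open set of uncertainty raises the required window to $\varepsilon^{-1+o(1)}$.

## 6 Example

Consider the trolleybus network of [1], where $R=I$. Its three load levels give
$$B\ell(1)=-B\ell(2)=-100\,(1,1,2,1,1)^{\mathrm T},\qquad B\ell(3)=100\,(-2,-2,3,-2,-2)^{\mathrm T}.$$
For $\Sigma=\sigma_d^2I$, the nominal levels have $\Delta^2=2.9\times10^5/\sigma_d^2$. Take $\varepsilon=10^{-6}$.

At the noise level $\sigma_d=10$ used in [1], we have $a=1$ already for $w=1$. The estimation term then dominates the rate formula for uncertain levels. At $\sigma_d=1000$, the exponent $\gamma$ is about $0.57$ for $w=1$, passes $2/3$ at $w=6$, and reaches $1$ at $w=96$. These figures only locate the regimes, since the theorems are asymptotic and contain logarithmic factors.

## 7 Concluding remarks

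For Gaussian noise and separated levels, we have determined up to logarithmic factors the best error obtainable from a finite window of noisy gradients. The step-size tradeoff of [1] fixes the exponent for every sublogarithmic window. With uncertain levels, a second barrier takes over at the exponent $2/3$.

The algorithms serve to show that the lower bounds are tight. They use all components of the gradient, and Algorithms 1 and 3 make rare excursions of polylogarithmic size. It remains open whether strictly local rules that respect line limits attain the same rates. The exact logarithmic factors and the case of non-Gaussian noise are also open.

## References

1. Xie S Y, Wang L Y, Nazari M H, et al. Distributed optimization with Markovian switching targets and stochastic observation noises with applications to DC microgrids. Sci China Inf Sci, 2022, 65: 222205
2. Benveniste A, Métivier M, Priouret P. Adaptive Algorithms and Stochastic Approximations. Berlin: Springer, 1990
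3. Yin G, Krishnamurthy V, Ion C. Regime switching stochastic approximation algorithms with application to adaptive discrete stochastic optimization. SIAM J Optim, 2004, 14: 1187–1215
4. Yin G G, Krishnamurthy V. Least mean square algorithms with Markov regime-switching limit. IEEE Trans Automat Contr, 2005, 50: 577–593
5. Sahu S, Hogan C J, Wells M T. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. 2026. arXiv:2601.12238
6. Khodadadian S. Stochastic tracking of drifting affine fixed points. 2026. arXiv:2610.25699
7. Khasminskii R, Zeitouni O. Asymptotic filtering for finite state Markov chains. Stoch Process Appl, 1996, 63: 1–10
8. Kaddouri I, Ndaoud M. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. 2026. arXiv:2610.09123
9. Pambukyan A, Nersisyan H. Sliding-window detection of hidden regimes under stochastic switching. 2026. arXiv:2611.34905
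10. Hellman M E, Cover T M. Learning with finite memory. Ann Math Statist, 1970, 41: 765–782
11. Lipsa G M, Martins N C. Optimal memoryless control in Gaussian noise: a simple counterexample. Automatica, 2011, 47: 552–558
12. Polyanskiy Y, Wu Y. Dissipation of information in channels with input constraints. IEEE Trans Inform Theory, 2016, 62: 35–55
13. Basseville M, Nikiforov I V. Detection of Abrupt Changes: Theory and Application. Englewood Cliffs: Prentice Hall, 1993
14. Witsenhausen H S. A counterexample in stochastic optimum control. SIAM J Control, 1968, 6: 131–147
15. Tsybakov A B. Introduction to Nonparametric Estimation. New York: Springer, 2009
16. Ledoux M, Talagrand M. Probability in Banach Spaces. Berlin: Springer, 1991

## Appendix A Preliminaries for the lower bounds

*White noise* means an i.i.d. $N(0,I_m)$ sequence. We write $\mathbb P_0$ and $\mathbb E_0$ when the input sequence $g$ is white noise. The first lemma collects standard change-of-measure estimates.

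**Lemma A1.** On a finite time interval let $g_k=v_k+\xi_k$, where $v_k$ is predictable and $\xi_k\sim N(0,I_m)$ is independent of the past. Put $H^2=\sum_k\mathbb E\|v_k\|^2$. Let $f$ be a function of $g$ on this interval and of independent auxiliary variables.

(1) The law of $g$ is within total variation distance $H/2$ of white noise.

(2) If $\sum_k\|v_k\|^2\le V$ almost surely and $0\le f\le1$, then for every $u\ge0$,
$$\mathbb Ef\le e^{V/2+\sqrt{2Vu}}\,\mathbb E_0f+e^{-u}.$$

(3) If $f$ is a bounded vector with $\mathbb E_0f=0$, then $\|\mathbb Ef\|^2\le(\mathbb E\|f\|^2+\mathbb E_0\|f\|^2)H^2$.

*Proof.* Let $\Lambda=\exp\sum_k(v_k^{\mathrm T}\xi_k+\|v_k\|^2/2)$. Under $\Lambda^{-1}\mathrm d\mathbb P$, the sequence $g$ is white noise. Its Kullback–Leibler divergence from white noise is therefore at most $\mathbb E\log\Lambda=H^2/2$. Pinsker's inequality gives (1).

For (2), the exponential martingale bound gives $\mathbb P(\sum_kv_k^{\mathrm T}\xi_k>\sqrt{2Vu})\le e^{-u}$. Off this event, $\Lambda\le e^{V/2+\sqrt{2Vu}}$. Now use $\mathbb E[f\Lambda^{-1}]=\mathbb E_0f$.

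For (3), let $p$ and $p_0$ be the two densities. By the Cauchy–Schwarz inequality,
$$\Big\|\int f(p-p_0)\Big\|^2\le2\int\|f\|^2(p+p_0)\cdot\int(\sqrt p-\sqrt{p_0})^2 .$$
The last integral is at most the divergence [15, Section 2.4]. ∎

**Reduction to one interval.** Let $\kappa=L^{-2}$, and let $T$ be an integer with $w\le T\le2/\varepsilon$. Fix a deterministic algorithm and states $i\ne j$ with $q^{ij}>0$. Take any interval of $10T$ steps at whose start the chain is in state $i$ with probability at least $\nu_i/2$. Relabel this interval as $[0,10T)$.

Call $\theta$ *accurate* if $\sum_{0\le k<10T}\mathbb E\|y_k\|^2\le\kappa^4$. In each proof we choose one or two configurations, independently of the algorithm and the interval, and show that they cannot all be accurate. Integrating over the seed and summing over consecutive intervals then gives
$$\mathcal E_w(\varepsilon)\ge c\kappa^4/T. \tag{A1}$$

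Let $\mathbb P_\infty$ be the law conditioned on $\alpha_k=i$ throughout the interval. Let $\mathbb P_\tau$ be the law conditioned on $\alpha_k=i$ for $0\le k<\tau$ and $\alpha_k=j$ for $\tau\le k<10T$. These conditioning events are disjoint, and have probabilities at least $c$ and $c\varepsilon$ respectively. Put $p_k=\mathbb E_\infty\|y_k\|^2$ and $p_k^\tau=\mathbb E_\tau\|y_k\|^2$. For accurate $\theta$,
$$\sum_kp_k\le K\kappa^4,\qquad \frac1T\sum_{\tau=2T}^{3T-1}\sum_kp^\tau_k\le\frac{K\kappa^4}{\varepsilon T}. \tag{A2}$$

We use three facts for accurate $\theta$.

(F1) Under $\mathbb P_\tau$, the vector $(y_0,\dots,y_{\tau-1},\,y_\tau-(\theta_i-\theta_j))$ has the law of $(y_0,\dots,y_\tau)$ under $\mathbb P_\infty$. This follows from the Markov property.

(F2) For any input sequence $g$, define the *displacement*
$$D_{t,t'}(g)=\sum_{k=t}^{t'-1}\phi_k(g),\qquad T\le t\le t'<10T,$$
where $\phi_k(g)$ abbreviates $\phi_k(g_{k-w+1},\dots,g_k)$. Under $\mathbb P_\infty$ it equals $y_{t'}-y_t$. By (A2) and Lemma A1(1), a property of the displacements that has $\mathbb P_\infty$-probability at least $1-K\kappa^2$ also has $\mathbb P_0$-probability at least $1-K\kappa^2$.

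(F3) If independent events have a union of probability $p\le1/2$, then their probabilities sum to at most $-\log(1-p)\le2p$.

**Lasting effect of an input.** Let $g'$ be white noise independent of everything else. Let $g^{(t)}$ agree with $g$ before time $t$ and with $g'$ from time $t$ on. Define
$$Z_{t,t'}=\sum_k\big[\phi_k(g^{(t')})-\phi_k(g^{(t)})\big],\qquad U_t=D_{t,t+w}(g^{(t)}).$$
Only the terms with $t\le k\le t'+w-2$ contribute to $Z_{t,t'}$. It is additive over adjacent intervals, and it reads $g$ only on $(t-w,t')$. Under $\mathbb P_0$, the vector $U_t$ has the law of $D_{t,t+w}(g)$.

We have
$$D_{t,t'+w}(g^{(t')})=D_{t,t'}(g)+U_{t'},\qquad D_{t,t'+w}(g^{(t)})=U_t+D_{t+w,t'+w}(g').$$
Subtracting gives, for every input $g$,
$$D_{t,t'}(g)=Z_{t,t'}+U_t-U_{t'}+D_{t+w,t'+w}(g'). \tag{A3}$$

Individual steps may be large and cancel each other. The next lemma shows that their lasting effects are small. Its proof combines resampling with an anti-concentration argument of Kolmogorov–Rogozin type.

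**Lemma A2.** Suppose that some configuration is accurate. Let $b\in\{1,w\}$, and let $\mathcal T\subset[2T,6T]$ be an arithmetic progression of integers with difference $b$. Put
$$\rho=2\kappa/\sqrt T,\qquad Z_t=Z_{t,t+b},\qquad \bar Z_t=Z_t\mathbf 1\{\|Z_t\|\le\rho\}.$$
Then $\mathbb E_0\bar Z_t=0$, and
$$\sum_{t\in\mathcal T}\mathbb P_0(\|Z_t\|>\rho)\le K\kappa^2\frac wb,\qquad \sum_{t\in\mathcal T}\mathbb E_0\|\bar Z_t\|^2\le6\rho^2\frac wb .$$

*Proof.* Choose $t^-\in[T,2T)$ and $t^+\in[9T,10T)$ with $p_{t^\pm}\le K\kappa^4/T$. Markov's inequality and (F2) give $\mathbb P_0(\|D_{t^-,t^+}\|>\rho)\le K\kappa^2$.

Split $\mathcal T$ into $3w/b$ residue classes modulo $3w$, and fix one class. Resample the white noise on $[t,t+b)$ for every $t$ in the class. The steps affected by the block at $t$ read only coordinates in $(t-w,t+2w)$, and these ranges are disjoint. Hence $D_{t^-,t^+}$ changes by $\sum_tX_t$, where the $X_t$ are independent and symmetric, and $X_t$ has the $\mathbb P_0$-law of $Z_t$. Symmetry gives $\mathbb E_0\bar Z_t=0$. Both inputs are white noise, so $\mathbb P(\|\sum_tX_t\|>2\rho)\le K\kappa^2$. Applying Markov's inequality at the level $\rho/4$ to each $y_{t^\pm}$ gives, in the same way,
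$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|>\rho\Big)\le K\kappa^2 .$$

For independent symmetric vectors, Lévy's inequality [16, Proposition 2.3] states that
$$\mathbb P(\max_t\|X_t\|>\rho)\le2\,\mathbb P\Big(\Big\|\sum_tX_t\Big\|>\rho\Big).$$
With (F3), this gives $\sum_t\mathbb P(\|X_t\|>\rho)\le K\kappa^2$.

Let $X=\sum_tX_t\mathbf 1\{\|X_t\|\le\rho\}$ and $v=\mathbb E\|X\|^2$. Then $\mathbb P(\|X\|>\rho)\le K\kappa^2$. Expanding the fourth power gives $\mathbb E\|X\|^4\le3v^2+\rho^2v$. If $v\ge2\rho^2$, the Paley–Zygmund inequality would give $\mathbb P(\|X\|^2>v/2)\ge1/14$, a contradiction. Thus $v<2\rho^2$. Summing over the classes completes the proof. ∎

## Appendix B Proof of Theorem 1

Let $T=\lceil\varepsilon^{-\gamma}\rceil$ and $n=\lfloor\kappa^2\varepsilon^{\gamma-1}\rfloor\le T$.

Given $\alpha_k$, the iterate $x_{k+1}$ is independent of $\alpha_{k+1}$. Therefore $\mathcal E_w(\varepsilon)\ge c\varepsilon$. This proves the theorem when $n=0$, which includes the case $a=1$.

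Assume now that $n\ge1$, so that $w\Delta^2=2aL<2L$. Choose $\theta\in\Theta$ and a transition with $\|\theta_i-\theta_j\|\le\Delta+\kappa$. Suppose that $\theta$ is accurate.

**Step 1: white noise.** With $\mathbb P_\infty$-probability at least $1-K\kappa^2$, we have $\|y_k\|\le\kappa$ throughout the interval. By (F2), with $\mathbb P_0$-probability at least $1-K\kappa^2$, all displacements have norm at most $2\kappa$. Applying (F3) to the residue classes modulo $2w$ gives
$$\sum_{t=2T}^{4T}\mathbb P_0(\|U_t\|>2\kappa)\le Kw\kappa^2 .$$
Define
$$\psi_t=\min\{\|Z_{t,t+1}\|,1\}+\mathbf 1\{\|U_t\|>2\kappa\}.$$
This function reads only $g'$ and the $w$ inputs $g_{t-w+1},\dots,g_t$. Lemma A2 with $b=1$ and the Cauchy–Schwarz inequality give
$$\sum_{t=2T}^{4T}\mathbb E_0\psi_t\le Kw\kappa^2+K\sqrt w\,\kappa\le1 .$$
By averaging and (A2), some $\tau\in[2T,3T)$ satisfies both
$$\sum_{t=\tau}^{\tau+n}\mathbb E_0\psi_t\le\frac{Kn}T,\qquad \sum_kp_k^\tau\le K\kappa^4\varepsilon^{\gamma-1}\le K\kappa^2n . \tag{B1}$$

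**Step 2: after a jump.** Work under $\mathbb P_\tau$, and let
$$\hat g_k=\xi_k+y_k\mathbf 1\{\|y_k\|\le\Delta+9\kappa\}.$$
Apply Lemma A1(2) to $\psi_t(\hat g)/2$, with $V=w(\Delta+9\kappa)^2$ and $u=(1-\gamma)L$. Since $\sqrt\gamma=\sqrt a+\sqrt{1-\gamma}$,
$$V/2+\sqrt{2Vu}\le\big(a+2\sqrt{a(1-\gamma)}\big)L+KL\kappa=(2\gamma-1)L+o(1).$$
Consequently,
$$\sum_{t=\tau}^{\tau+n}\mathbb E_\tau\psi_t(\hat g)\le K\varepsilon^{1-2\gamma}\frac nT+Kn\varepsilon^{1-\gamma}\le K\kappa^2 .$$
With probability $1-o(1)$, the sum of these $\psi_t(\hat g)$ is at most $\kappa$, and all displacements of $g'$ have norm at most $2\kappa$. On this event, (A3) gives
$$\|D_{\tau,t}(\hat g)\|\le7\kappa\qquad(\tau\le t\le\tau+n).$$

**Step 3: removing the truncation.** By (F1), with probability $1-o(1)$ we also have $\|y_k\|\le\kappa$ for $0\le k<\tau$, and $\|y_\tau-(\theta_i-\theta_j)\|\le\kappa$. In particular, $\hat g=g$ on $[0,\tau)$.

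Suppose that $\hat g=g$ on $[0,t)$ for some $t\in[\tau,\tau+n]$. Then $y_t=y_\tau+D_{\tau,t}(\hat g)$, so
$$\Delta-8\kappa\le\|y_t\|\le\Delta+9\kappa .$$
Hence $\hat g_t=g_t$, and by induction these bounds hold on all of $[\tau,\tau+n]$. Thus $\sum_kp_k^\tau\ge cn$, contradicting (B1). The theorem follows from (A1). ∎

## Appendix C Proof of Theorem 2

For $w>1/\varepsilon$ the claim follows from Theorem 1. Otherwise let
$$J=\lfloor(\varepsilon w)^{-1/3}\rfloor,\qquad n=Jw,\qquad T=J^2w .$$
Then $T\le\varepsilon^{-2/3}w^{1/3}\le1/\varepsilon$ and $1/(\varepsilon T)\le8J$.

Fix an interior point $\theta$ of $\Theta$. Obtain $\theta'$ from it by moving $\theta_j$ a distance $c_0/\sqrt n$. The constant $c_0\le1/2$ is chosen small enough that $\theta'\in\Theta$. Suppose that both configurations are accurate, and let $p_k$ and $p_k^\tau$ now denote sums over the two.

**Step 1: choice of times.** By (A2), some $\tau\in[2T,3T)$ satisfies
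$$p_\tau\le K\kappa^4/T,\qquad \sum_kp_k^\tau\le K\kappa^4J. \tag{C1}$$
Draw $t_1$ uniformly from $[\tau,\tau+n)$, and let $t_2=t_1+lw$, with $l$ independent and uniform on $\{1,\dots,J^2\}$. Then $t_1$ is uniform modulo $w$. Moreover, $t_1$ and $t_2$ take each value with probability at most $1/n$ and $1/T$ respectively. By averaging, we can fix $t_1$ and $t_2$ so that
$$w\sum_{t\equiv t_1\ (\mathrm{mod}\ w)}p_t+n\,(p_{t_1}+p_{t_1+w}+p_{t_2}+p_{t_2+w})\le K\kappa^4, \tag{C2}$$
$$\sum_{k=t_1-w}^{t_1-1}p_k^\tau+w\,p^\tau_{t_1}+n\,p^\tau_{t_2}\le K\kappa^4. \tag{C3}$$
Let $\mathcal T=\{t_1,t_1+w,\dots,t_2\}$. We use $Z_t$ and $\bar Z_t$ from Lemma A2 with $b=w$. Steps 2–4 show that the iterate hardly moves between $t_1$ and $t_2$.

**Step 2: rare events.** Let $r_t=2\kappa/\sqrt n$ for $t\in\{t_1,t_2\}$, and $r_t=2\kappa/\sqrt w$ for the other $t\in\mathcal T$. By (A2), (C2), Markov's inequality and (F2), white noise satisfies the following for all $t\in\mathcal T$, with probability at least $1-K\kappa^2$:
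$$W_t:=\sum_{k=t}^{t+w-1}\|D_{t,k}\|^2\le4\kappa^2,\qquad \|D_{t,t+w}\|\le r_t,\qquad \|D_{t_1+w,t+w}\|\le r_t. \tag{C4}$$
Let $\mathcal A_t$ be the event that $W_t>4\kappa^2$, or $\|U_t\|>r_t$, or $\|Z_t\|>\rho$. It reads $g$ only on $[t-w,t+w)$. Apply (F3) to alternate points of $\mathcal T$ for the first two conditions, and Lemma A2 for the third. This gives $\sum_t\mathbb P_0(\mathcal A_t)\le K\kappa^2$.

Now work under $\mathbb P_\tau$, for either configuration. For $t\in\mathcal T\cup\{t_1-w\}$ and $k\in[t,t+w)$, define
$$\hat g_k=\xi_k+y_k\mathbf 1\Big\{\sum_{l=t}^k\|y_l\|^2\le1/L\Big\}.$$
The squared drifts of $\hat g$ sum to at most $1/L$ on each such block. In the rest of Steps 2–4, the quantities $W_t,U_t,Z_t,\mathcal A_t$ under $\mathbb P_\tau$ are evaluated at $\hat g$. Lemma A1(2), with $V=2/L$ and $u=2L$, gives
$$\sum_t\mathbb P_\tau(\mathcal A_t)\le K\kappa^2+(J^2+1)\varepsilon^2=o(1). \tag{C5}$$

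**Step 3: small effects.** Let $\mathcal G_t$ be generated by the chain, by $\xi_k$ for $k<t-w$, and by $g'_k$ for $k<t$. Then $\bar Z_t$ is $\mathcal G_{t+2w}$-measurable. Lemma A1 applies on $[t-w,t+w)$ conditionally on $\mathcal G_t$. Its part (2) gives
$$\mathbb E_\tau[\|\bar Z_t\|^2\mid\mathcal G_t]\le\varsigma_t^2:=K\,\mathbb E_0\|\bar Z_t\|^2+\rho^2\varepsilon^2,$$
and $\sum_t\varsigma_t^2\le K\rho^2$ by Lemma A2.

Let $\chi_t=\mathbb E_\tau[\bar Z_t\mid\mathcal G_t]$. Lemma A1(3), the Cauchy–Schwarz inequality and (C1) give
$$\sum_t\mathbb E_\tau\|\chi_t\|\le K\sum_t\varsigma_t\Big(\sum_{k=t-w}^{t+w-1}p_k^\tau\Big)^{1/2}\le K\rho\sqrt J .$$
Along alternate points of $\mathcal T$, the vectors $\bar Z_t-\chi_t$ are martingale differences. Doob's inequality for these two martingales yields
$$\mathbb E_\tau\max_{t\in\mathcal T}\Big\|\sum_{t'\in\mathcal T,\ t'<t}\bar Z_{t'}\Big\|\le K\rho+K\rho\sqrt J\le\frac{K\kappa}{\sqrt n}.$$
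So the maximum is at most $1/(L\sqrt n)$ with probability $1-o(1)$. Combine this with (C5), with (C4) for $g'$, and with (A3). With probability $1-o(1)$,
$$\max_{t\in\mathcal T}\|D_{t_1,t}(\hat g)\|\le\frac2{L\sqrt w},\qquad \|D_{t_1,t_2}(\hat g)\|\le\frac2{L\sqrt n}. \tag{C6}$$

**Step 4: removing the truncation.** By (C3), with probability $1-o(1)$ we also have
$$\hat g=g\ \text{ on }[t_1-w,t_1),\qquad \|y_{t_1}\|\le\kappa/\sqrt w,\qquad \|y_{t_2}\|\le\kappa/\sqrt n .$$
Suppose that $\hat g=g$ on $[t_1-w,k)$, where $k\in[t,t+w)$ and $t\in\mathcal T$. For $t\le l\le k$ we then have $y_l=y_{t_1}+D_{t_1,t}(\hat g)+D_{t,l}(\hat g)$. Therefore
$$\sum_{l=t}^k\|y_l\|^2\le2w\Big(\frac3{L\sqrt w}\Big)^2+2W_t\le\frac1L ,$$
and so $\hat g_k=g_k$. By induction, the truncation is never active.

It follows from (C6) that $\|y_{t_2}-y_{t_1}\|\le2/(L\sqrt n)$, and hence $\|y_{t_1}\|\le3/(L\sqrt n)$. Now $D_{\tau,t_1}(g)=y_{t_1}-y_\tau$. Using (F1) and (C1), we conclude that under $\theta$,
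$$\|D_{\tau,t_1}(g)-(\theta_j-\theta_i)\|\le\frac4{L\sqrt n} \tag{C7}$$
with probability $1-o(1)$. Under $\theta'$ the same holds with $\theta'_j$ in place of $\theta_j$. Since $c_0>8/L$, the event (C7) has probability $o(1)$ under $\theta'$.

**Step 5: too few observations.** We finish by Le Cam's two-point method. Define $\tilde g_k=g_k$ for $\tau-w\le k<\tau$, and
$$\tilde g_k=g_k-D_{\tau,k}(g)-(\theta_i-\theta_j)=y_\tau-(\theta_i-\theta_j)+\xi_k\qquad(\tau\le k<t_1).$$
We use this same transformation under both configurations. It can be inverted recursively, so (C7) is a fixed event in terms of $\tilde g$.

By (F1), (A2) and (C1), the drift of $\tilde g$ has $H^2\le K\kappa^4$ under $\theta$. Under $\theta'$ it has $H^2\le K\kappa^4+2c_0^2\le1$. By Lemma A1(1), the two laws of $\tilde g$ are within total variation distance $1/2+o(1)$. This contradicts Step 4. The theorem follows from (A1). ∎

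## Appendix D Proof of Theorem 3

Each algorithm has epochs of length $N$ with $c/\varepsilon\le N\le K/\varepsilon$. An epoch therefore contains at most $K$ jumps in expectation. We bound its *cost*, meaning the sum of $\|y_k\|^2$. The first block of an epoch is charged to the preceding epoch, which determined its iterate.

Let $\zeta$ denote the mean of $\xi_k$ over a block. We use averages of the noise over intervals of the epoch, and sums $\sum_l\mu(1-\mu)^l\zeta_{p-l}$ over runs of blocks (long blocks for Algorithm 2). Let $\Omega$ be the event that each such vector has norm at most $L$ times the standard deviation of one of its coordinates. There are at most $KN^2$ such vectors, so $\mathbb P(\Omega^c)\le e^{-cL^2}$.

### D.1 Algorithm 1 has error at most $L^K\varepsilon^\beta$

**Decoding.** Each step changes the error to $(1-h)y+O(L^K+\|\zeta\|)$ for some $h\in[0,1]$, with $h=1$ in the first block. Hence $\mathbb E\|y_k\|^4\le\varepsilon^{-K}$. By the Cauchy–Schwarz inequality, an event of probability $e^{-cL^2}$ contributes at most $\varepsilon$ to the mean-square error.

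Consider the *ideal* algorithm, which follows (i) and (ii) with a true register and the same noise. Let $z_k$ be its error. After the first block, $z_k+\theta_{\alpha_k}$ is a convex combination of the vectors $\theta_{\alpha_l}-\xi_l$ of this epoch. On $\Omega$, the ideal errors and block means therefore have norm at most $KL<L^2/2$. By induction, the register is always decoded correctly, and
$$y_k=z_k+L^2\sigma\omega,\qquad \|y_k\|\le L^K .$$
It remains to analyze the ideal algorithm.

**Starting a check.** Condition on the chain and on the past noise. If $\|z\|\le1/L$ during a block, the chi-square tail bound gives
$$\mathbb P(\|G\|\ge\lambda)\le L^K\varepsilon^\beta. \tag{D1}$$
If instead $z$ is constant during the block and $\|z\|\ge\Delta-1/L$, project onto the direction of $z$. Since $\sqrt w\,\Delta\ge\sqrt{2L}(\sqrt\beta-\sqrt{1-\beta})$,
$$\mathbb P(\|G\|\ge\lambda)\ge\mathbb P\Big(N(0,1)\ge\sqrt{2(1-\beta)L}+K/\sqrt L\Big)\ge c\,\varepsilon^{1-\beta}/\sqrt L .$$
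So, except with probability $e^{-cL^3}$, every run of $\lfloor F/2\rfloor$ such blocks contains one with $\|G\|\ge\lambda$. We add this property to $\Omega$. On $\Omega$, the result of every check is within $o(1)$ of the mean of $z$ during that check.

**Response to a jump.** Call the chain *regular* if it has no jump in the first frame and its jumps in the epoch are at least $3Fw$ steps apart. It is irregular with probability at most $K\varepsilon Fw\le L^K\varepsilon^\beta$. Irregular chains therefore contribute at most $L^K\varepsilon^\beta$ to the error. Assume that the chain is regular and that $\Omega$ holds.

An averaging frame without a jump leaves $z$ equal to minus the mean noise of that frame. After $l$ further blocks without a jump,
$$\|z\|\le(1-\mu)^lL/\sqrt F+L\sqrt\mu\le1/(2L), \tag{D2}$$
and no check confirms during this time.

Suppose that the next jump falls in frame $f$. Two non-averaging frames move the ideal iterate by at most
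$$KLF\mu\le KL^5\varepsilon^{2\beta-1}\le1/(2L),$$
because $(2\beta-1)L\ge c\sqrt L$. If no check confirms in frame $f$, then $\|z\|\ge\Delta-1/L$ throughout frame $f+1$. A check then starts in the first half of that frame, finishes within it, and confirms. So frame $f+1$ or frame $f+2$ is averaging, and (D2) is restored before the next jump.

**Cost.** The first frame, and the frames $f,f+1,f+2$ of each jump, cost at most $L^KF$ each. In the remaining frames, $z$ obeys (D2), and $\sigma\ne0$ only during checks. Each check costs at most $L^K$, and (D1) bounds their expected number. The expected cost of an epoch is therefore at most
$$L^K\Big(F+\frac1{F\mu}+N\varepsilon^\beta\Big).$$
Dividing by $N$ gives $L^K(\varepsilon^\beta+\varepsilon^{2-2\beta})$. This is at most $L^K\varepsilon^\beta$ because $\beta\le2/3$.

### D.2 Algorithm 2 has error at most $L^K\varepsilon^{2/3}w^{-1/3}$

Here $w/3\le w'\le w/2$ and $\eta=o(1)$. After a loud block, the step is $-G$. After any other block, $\|G\|\le\Delta/3$ and the step has norm at most $\Delta/3+2\eta$. Indeed, $G'$ in rule (ii) is an average of block means that are not loud.

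In both cases, the error during the next block is at most $K+\|\zeta\|$. At a cost of $L^K\varepsilon$ in the error, we may thus assume that $\Omega$ holds and that the jumps are at least $3b$ steps from each other and from the start of the epoch.

We follow the algorithm from a jump in block $p$, assuming that the error just before the jump is $o(1)$. The start of an epoch is treated in the same way, with $p$ loud.

**Coarse correction.** If block $p$ is not loud, the error in block $p+1$ is at least $2\Delta/3-o(1)$, so block $p+1$ is loud. In either case, the step after block $p+1$ is $-G$. It leaves an error of at most $L/\sqrt b=o(1)$.

From then until the next jump, the bounds below show that no block is loud. Rule (i) forms a running mean. After $l\ge1$ blocks following the last loud block, the error is at most $L/\sqrt{lb}$. This stage costs at most $L^K$. It ends with $y=2\eta\omega+z$, where $\|z\|\le L/\sqrt{w'}$.

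**Fine correction.** Whenever $y=\sigma\eta\omega+z$ with $\|z\|\le2L/\sqrt{w'}$, rule (ii) decodes $\sigma$ correctly, because $3L/\sqrt{w'}<\eta/2$. The algorithm waits at most one frame with $\sigma=2$. It then averages for one frame with $\sigma=1$, during which $\|z\|\le L/\sqrt{w'}$. This stage costs at most $18Jw'\eta^2\le L^KJ$. It ends with $\sigma=0$ and $\|y\|\le L/\sqrt{Jw'}$.

**Slow correction.** After $l$ further long blocks,
$$\|y\|\le(1-\mu)^lL/\sqrt{Jw'}+L\sqrt{\mu/w'}.$$
So $\sigma=0$ continues to be decoded. An epoch has $J^3$ long blocks, and this stage therefore costs at most
$$\frac{2L^2}{J\mu}+2L^2J^3\mu=4L^2J .$$

From block $p+2$ on, the error is $o(1)$ in every stage. The argument thus applies again at the next jump, whichever stage that jump interrupts. The expected cost of an epoch is at most $L^KJ$, and the error is at most $L^KJ\varepsilon\le L^K\varepsilon^{2/3}w^{-1/3}$.

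### D.3 Algorithm 3 has error at most $L^K\varepsilon^\gamma$

After each block, the ideal error is $(1-h)G-\zeta+O(1)$, where $h\in[0,1]$, and $h=1$ if $\|G\|>L^{3/2}$. On $\Omega$, the ideal block means after the first therefore have norm at most $L^{3/2}+KL<L^2/2$. The arguments of D.1 on decoding and on starting a check apply with $\beta=\gamma$.

Now call the chain regular if it has no jump in the first $\lceil L^5\rceil$ frames, has at most $L$ jumps in the epoch, and these are at least $3Fw$ steps apart. This fails with probability at most $L^K\varepsilon F+(K/L)^L\le L^K\varepsilon^\gamma$. Assume that the chain is regular and that $\Omega$ holds.

Write $z=\delta+r$. Here $\delta=\theta_i-\theta_j$ between a jump from $i$ to $j$ and its repair, and $\delta=0$ otherwise. We claim that no check confirms without a jump, and that a jump in frame $f$ is repaired exactly by the end of frame $f+2$, unless the epoch ends first.

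As long as the claim holds and the steps are $-G/l$, the value of $r$ after $l$ blocks is
$$r_l=-\frac1l\sum_{p\le l}(\bar\delta_p+\zeta_p),$$
where $\bar\delta_p$ is the mean of $\delta$ over block $p$. Hence
$$\|r_l\|\le\frac L{\sqrt l}+\frac{KLF}l\,\mathbf 1\{l>L^5F\}. \tag{D3}$$
By (D3), the threshold $L^{3/2}$ is not reached in the next block. Also $\|r_l\|\le1/L$ whenever checks are allowed. So $\|z\|\le1/L$ when $\delta=0$, and $\|z\|\ge\Delta-1/L$ otherwise.

As in D.1, there is no false confirmation, and each jump is confirmed in frame $f$ or $f+1$. The check of the repair frame returns $\delta+o(1)$, which identifies $\delta$ in the fixed finite set of differences. This proves the claim by induction.

By (D3), $w\sum_l\|r_l\|^2\le L^KF$. The frames affected by jumps cost at most $L^KF$ in total. By (D1), the other checks cost at most $L^KN\varepsilon^\gamma$ in expectation. Dividing by $N$ gives the bound $L^K\varepsilon^\gamma$.

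### D.4 Conclusion

An algorithm may ignore part of its window. Replacing $w$ by $\min\{w,\lceil2L/\Delta^2\rceil\}$ does not change $\gamma$. With this window, Algorithm 3 proves the claim for known levels.

For general $\Theta$ and $w<L^6$, use Algorithm 1 with the same window, and note that
$$\varepsilon^\beta\le L^2\big(\varepsilon^\gamma+\varepsilon^{2/3}w^{-1/3}\big).$$
For $L^6\le w\le1/\varepsilon$, use Algorithm 2. For $w>1/\varepsilon$, Algorithm 2 with window $\lfloor1/\varepsilon\rfloor$ has error at most $L^K\varepsilon=L^K\varepsilon^\gamma$. ∎
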